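# Adaptive estimation on anisotropic Hölder spaces: a max–min proof for the fully adaptive case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multidimensional signal is observed in Gaussian white noise and is to be estimated at one point. It belongs to an anisotropic Hölder space with unknown smoothness $\beta\in\prod_i(0,b_i]$ and unknown radius $L\ge l_*$, where $b$ and $l_*$ are given. Klutchnikoff identified the optimal adaptive family of normalizations for this problem. We give a short, self-contained proof of his two theorems.

The upper bound is the same non-asymptotic inequality, uniform in $(\beta,L)$ and free of logarithms at the smoothest class. We obtain it for a different estimator, a max–min of penalized linear estimators which selects no bandwidth. Optimality follows from a single change of measure.

## 1 Introduction

### 1.1 Model

Let $\mathcal D$ be $[0,1]^d$ or an open subset of $\mathbf R^d$. We observe
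$$X_\varepsilon(du)=f(u)\,du+\varepsilon W(du),\qquad u\in\mathcal D,$$
where $W$ is a Gaussian white noise and $\varepsilon>0$ is known. The signal $f:\mathbf R^d\to\mathbf R$ has compact support in $\mathcal D$. It belongs to a Hölder space $H(\varkappa)$, $\varkappa=(\beta,L)$, defined in Section 2.2.

### 1.2 Minimax approach

Fix an interior point $t$ of $\mathcal D$ and $q>0$. The risk of an estimator $\tilde f(t)$, normalized by $\psi>0$, is
$$R^{(q)}_\varepsilon(\tilde f,H(\varkappa),\psi)=\sup_{f\in H(\varkappa)}\mathbf E_f\big[\big(\psi^{-1}|\tilde f(t)-f(t)|\big)^q\big].$$
When $\varkappa$ is known, the best order of $\psi$ is $L^{1/(2\bar\beta+1)}\varepsilon^{2\bar\beta/(2\bar\beta+1)}$, where $1/\bar\beta=\sum_i1/\beta_i$. A kernel estimator with a bandwidth depending on $\varkappa$ attains it.

### 1.3 Adaptive point of view

When $\varkappa$ is unknown, a logarithmic loss is unavoidable, as Lepski [11] showed for $d=1$. Klutchnikoff [9] introduced a criterion for comparing families of normalizations in any dimension. He showed that an explicit family $\Phi$ is attained (his Theorem 1) and is optimal (his Theorem 2). A later journal treatment is [10], which we were not able to consult.

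The estimator of [9] selects a bandwidth by pairwise tests, following [8]. Its analysis needs a specially shaped grid, a decomposition according to the position of the selected index, and a separate argument when no index passes the tests. The Goldenshluger–Lepski method [5, 6] replaces the tests by the minimization of an estimated bias plus a penalty. It yields results of the same type in related models [4, 12]. It still requires the analysis of a data-driven index.

### 1.4 Results

We prove both theorems of [9] with no selection step. Theorem 1 of [9] is phrased for the selection rule built there. We establish the same inequality, over the same classes and noise levels, for the estimator (4) below, and we do not analyse the original rule. Our constant depends neither on $l_*$ nor on an upper bound for $L$. Theorem 2 is unchanged.

Three observations shorten the argument.

1. The max–min of a symmetric array with penalties is accurate as soon as *one row* of the array is accurate. The proof takes two lines, and a classical bias bound supplies such a row.
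2. We penalize the $\ell^1$ distance to the bandwidth of the smoothest class. The whole lattice $\mathbf Z^d$ can then serve as the grid, and the noise is controlled by a geometric series.
3. The upper and lower bounds use the same ideal bandwidth. One two-point inequality then gives all of Theorem 2.

The origins of the ingredients are given in Section 4.4.

## 2 Basic definitions

### 2.1 Optimality

Fix $b\in(0,\infty)^d$ and $0<l_*<l^*<\infty$. Set
$$\mathcal B=\prod_{i=1}^d(0,b_i],\qquad \mathfrak J=\mathcal B\times[l_*,l^*],\qquad \mathfrak J(\gamma)=\{(\beta,L)\in\mathfrak J:\bar\beta=\gamma\}.$$
A family of positive numbers $\Psi=(\psi_\varepsilon(\varkappa))_{\varkappa\in\mathfrak J}$ is *admissible* if some estimator $\tilde f_\varepsilon$ satisfies
$$\limsup_{\varepsilon\to0}\ \sup_{\varkappa\in\mathfrak J}R_\varepsilon^{(q)}(\tilde f_\varepsilon,H(\varkappa),\psi_\varepsilon(\varkappa))<\infty .$$
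To compare $\Psi$ with $\Phi=(\varphi_\varepsilon(\varkappa))$, we use the following sets, where limits are taken as $\varepsilon\to0$:
$$\mathcal I_0(\Psi/\Phi)=\Big\{\kappa\in\mathfrak J:\frac{\psi_\varepsilon(\kappa)}{\varphi_\varepsilon(\kappa)}\to0\Big\},$$
$$\mathcal I_\infty(\Psi/\Phi)=\Big\{\varkappa\in\mathfrak J:\frac{\psi_\varepsilon(\varkappa)}{\varphi_\varepsilon(\varkappa)}\cdot\frac{\psi_\varepsilon(\kappa)}{\varphi_\varepsilon(\kappa)}\to\infty\ \text{ for all }\kappa\in\mathcal I_0(\Psi/\Phi)\Big\}.$$

**Definition 1** ([9]). An admissible family $\Phi$ is *optimal* if, for every admissible $\Psi$, the set $\mathcal I_0(\Psi/\Phi)$ lies in a $d$-dimensional manifold and $\mathcal I_\infty(\Psi/\Phi)$ contains a nonempty open subset of $\mathbf R^{d+1}$.

### 2.2 Anisotropic Hölder spaces

Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis, and let $m_i$ be the largest integer strictly below $\beta_i$.

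**Definition 2.** A function $f$ with compact support in $\mathcal D$ belongs to $H(\beta,L)$ if, for all $i$ and all $x\in\mathbf R^d$, the function $g(y)=f(x+y\mathbf e_i)$ satisfies
$$\sum_{s=0}^{m_i}\|g^{(s)}\|_\infty\le L,\qquad |g^{(m_i)}(y)-g^{(m_i)}(0)|\le L|y|^{\beta_i-m_i}\quad(y\in\mathbf R).$$

## 3 Goal

Fix $a>0$. In [9], $a$ is the $\mathbf L^2$ norm of the kernel; here it is arbitrary. Throughout, $0<\varepsilon<l_*/a$. For $\beta\in\mathcal B$ and $L\ge l_*$, put
$$N_\varepsilon(\beta,L)=a\varepsilon\Big(\frac{L}{a\varepsilon}\Big)^{\frac1{2\bar\beta+1}},\qquad \rho_\varepsilon(\beta,L)=\sqrt{1+2\ln\frac{N_\varepsilon(\beta,L)}{N_\varepsilon(b,l_*)}},$$
$$\varphi_\varepsilon(\beta,L)=L^{\frac1{2\bar\beta+1}}\big(a\varepsilon\rho_\varepsilon(\beta,L)\big)^{\frac{2\bar\beta}{2\bar\beta+1}}.$$
This is the family $\Phi$ of [9], which we want to prove admissible and optimal. We abbreviate these quantities to $N,\rho,\varphi$, and write $N_0=N_\varepsilon(b,l_*)$.

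Since $L\ge l_*>a\varepsilon$ and $\bar\beta\le\bar b$, we have $a\varepsilon\le N_0\le N\le L$. Hence
$$1\le\rho^2\le1+2\ln\frac L{a\varepsilon}\le\Big(\frac L{a\varepsilon}\Big)^2.\tag{1}$$
Moreover $\varphi=N\rho^{2\bar\beta/(2\bar\beta+1)}=L(a\varepsilon\rho/L)^{2\bar\beta/(2\bar\beta+1)}$, so that
$$N_0\le\varphi\le\min(N\rho,L).\tag{2}$$
Write $V(h)=\prod_ih_i$. The *ideal bandwidth* $h=h(\beta,L)$ is defined by $h_i=(\varphi/L)^{1/\beta_i}$. Since $V(h)=(\varphi/L)^{1/\bar\beta}$, it satisfies
$$h_i\le1,\qquad Lh_i^{\beta_i}=\varphi,\qquad \varphi^2V(h)=(a\varepsilon\rho)^2.\tag{3}$$

## 4 Adaptive procedure

### 4.1 Kernels

Let $m=\lceil\max_ib_i\rceil$. Let $w$ vanish outside $[-1,1]$ and coincide on $[-1,1]$ with the polynomial of degree at most $m$ such that
$$\int w=1,\qquad\int v^sw(v)\,dv=0\quad(1\le s\le m).$$
This polynomial exists because the Gram matrix of the monomials is invertible. Set
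$$K(u)=\prod_iw(u_i),\qquad K_h(u)=\frac1{V(h)}K\Big(\frac{u_1}{h_1},\dots,\frac{u_d}{h_d}\Big),\qquad\Lambda=1+\|K\|_1 .$$

### 4.2 Collection of kernel estimators

Let $h^{(0)}=h(b,l_*)$. For $k\in\mathbf Z^d$, put
$$h_i^{(k)}=h_i^{(0)}e^{-k_i},\qquad K_k=K_{h^{(k)}},\qquad\sigma_k=\varepsilon\|K_k\|_2,\qquad|k|=\sum_i|k_i|.$$
With each pair $k,l\in\mathbf Z^d$ we associate the linear estimator
$$Y_{kl}=\int_{\mathcal D}(K_k+K_l-K_k*K_l)(t-u)\,X_\varepsilon(du).$$
Note that $Y_{kl}=Y_{lk}$.

### 4.3 Procedure

Let $r=\max(q,1)$ and $p_k=\Lambda\sigma_k\sqrt{(r+2)|k|}$. The estimator is
$$\boxed{\,f_\varepsilon^\Phi(t)=\sup_{k\in\mathbf Z^d}\ \inf_{l\in\mathbf Z^d}\ \big(Y_{kl}-p_k+p_l\big).\,}\tag{4}$$
It is measurable because $\mathbf Z^d$ is countable. We replace it by $0$ when it is infinite. Section 6.3 shows that this happens with probability zero.

### 4.4 Comments

- The kernels $K_k*K_l$ and the bias identity (6) come from Goldenshluger and Lepski [5, Proposition 1]. The combination $K_k+K_l-K_k*K_l$ is the Boolean sum of approximation theory.
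- The closest precedent for (4) is the estimator of Juditsky and Nemirovski [7, Section 3.2]. They estimate a linear form on a finite union of convex sets by max–min operations on pairwise affine estimators, computed by convex optimization. Our array is explicit, and its shifts $p_l-p_k$ are chosen for adaptation.
- Pairwise linear estimators also underlie the work of Cai and Low [2]. Pointwise max–min formulas are used in univariate regression by Chatterjee [3].
- Penalties built on summable weights are standard in model selection.

### 4.5 Upper bound

**Theorem 1.** *Let $q>0$ and $0<\varepsilon<l_*/a$. Then*
$$\sup_{\beta\in\mathcal B}\ \sup_{L\ge l_*}\ R_\varepsilon^{(q)}\big(f_\varepsilon^\Phi,H(\beta,L),\varphi_\varepsilon(\beta,L)\big)\le M_q,$$
*where $M_q$, given in (9), depends only on $q$, $b$ and $a$. In particular, $\Phi$ is admissible.*

## 5 Optimality of $\Phi$

### 5.1 Result

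**Theorem 2.** *Let $\Psi$ be admissible, and suppose that $(\beta_0,L_0)\in\mathcal I_0(\Psi/\Phi)$. Then $\bar\beta_0<\bar b$, and*

1. $\mathcal I_0(\Psi/\Phi)\subseteq\mathfrak J(\bar\beta_0)$;
2. $\mathcal I_\infty(\Psi/\Phi)\supseteq\bigcup_{\gamma>\bar\beta_0}\mathfrak J(\gamma)$.

### 5.2 Comments

The set $\mathfrak J(\bar\beta_0)$ lies in a hypersurface of $\mathbf R^{d+1}$. The union in assertion 2 has nonempty interior because $\bar\beta_0<\bar b$. If $\mathcal I_0(\Psi/\Phi)$ is empty, then $\mathcal I_\infty(\Psi/\Phi)=\mathfrak J$. The two theorems therefore show that $\Phi$ is optimal.

## 6 Proof of Theorem 1

### 6.1 Introduction

We bound the error of (4) by the errors in a single row $j$ of the array. We then control the bias and the noise in that row. Finally we take $h^{(j)}$ close to the ideal bandwidth. The index $j$ is deterministic throughout.

### 6.2 Lemmas

Two elementary lemmas are needed. They are proved in the Appendix, and the first is classical.

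**Lemma 1.** *If $\beta\in\mathcal B$, $f\in H(\beta,L)$ and $h\in(0,\infty)^d$, then*
$$\|f-K_h*f\|_\infty\le\|K\|_1L\sum_ih_i^{\beta_i}.$$

**Lemma 2.** *Let $\beta\in\mathcal B$, $L\ge l_*$, $h=h(\beta,L)$ and $c_b=d+2+2/\bar b$. There is $j\in\mathbf Z^d$ such that*
$$h_i/e\le h_i^{(j)}\le h_i\ \text{ for all }i,\qquad|j|\le c_b\rho^2.$$

### 6.3 Proof

Fix $f\in H(\beta,L)$ and $j\in\mathbf Z^d$, and write $\theta=f(t)$.

**A) Reduction to one row.** Let $S=\sup_l(|Y_{jl}-\theta|-p_l)$. Taking $k=j$ in (4) gives
$$f_\varepsilon^\Phi(t)\ge\inf_l(Y_{jl}+p_l)-p_j\ge\theta-S-p_j.$$
Taking instead $l=j$, and using $Y_{kj}=Y_{jk}$, gives
$$f_\varepsilon^\Phi(t)\le\sup_k(Y_{jk}-p_k)+p_j\le\theta+S+p_j.$$
Therefore
$$|f_\varepsilon^\Phi(t)-\theta|\le p_j+S.\tag{5}$$

**B) Bias in the row.** Put $B=f-K_j*f$. Since $f$ vanishes outside $\mathcal D$,
$$\theta-\mathbf E_fY_{jl}=B(t)-(K_l*B)(t).\tag{6}$$
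Hence $|\mathbf E_fY_{jl}-\theta|\le\Lambda\|B\|_\infty$ for every $l$.

**C) Noise in the row.** We have $Y_{jl}-\mathbf E_fY_{jl}=\xi+\xi_l$, where
$$\xi=\varepsilon\int_{\mathcal D}K_j(t-u)\,W(du),\qquad\xi_l=\varepsilon\int_{\mathcal D}(K_l-K_j*K_l)(t-u)\,W(du).$$
These variables are centred Gaussian. The standard deviation of $\xi$ is at most $\sigma_j$. By Young's inequality, that of $\xi_l$ is at most $\Lambda\sigma_l$. With step B, this gives
$$S\le\Lambda\|B\|_\infty+|\xi|+\zeta,\qquad\zeta=\sup_l(|\xi_l|-p_l)_+.$$

Let $Z\sim\mathcal N(0,1)$ and $\mu_r=(\mathbf E|Z|^r)^{1/r}$. For $\lambda\ge0$,
$$\mathbf E(|Z|-\lambda)_+^r=\frac2{\sqrt{2\pi}}\int_0^\infty x^re^{-(x+\lambda)^2/2}\,dx\le\mu_r^r\,e^{-\lambda^2/2}.$$
Apply this with $\lambda^2=(r+2)|l|$. Since $\sigma_l=\sigma_0e^{(l_1+\dots+l_d)/2}\le\sigma_0e^{|l|/2}$, we get
$$\mathbf E\zeta^r\le\sum_l(\Lambda\sigma_l\mu_r)^re^{-(r+2)|l|/2}\le(\Lambda\sigma_0\mu_r)^r\sum_{l\in\mathbf Z^d}e^{-|l|}\le3^d(\Lambda\sigma_0\mu_r)^r.\tag{7}$$
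In particular $S$, and hence (4), is almost surely finite. By (5), (7) and Minkowski's inequality,
$$\big(\mathbf E_f|f_\varepsilon^\Phi(t)-\theta|^r\big)^{1/r}\le\Lambda\|f-K_j*f\|_\infty+p_j+\mu_r\big(\sigma_j+3^{d/r}\Lambda\sigma_0\big).\tag{8}$$

**D) Choice of the row.** Take $j$ from Lemma 2, and put $A=\|K\|_2/a$. Lemma 1, (2) and (3) give
$$\|f-K_j*f\|_\infty\le d\Lambda\varphi,\qquad\sigma_j\le e^{d/2}A\,\frac\varphi\rho,\qquad\sigma_0=AN_0\le A\varphi.$$
Since $|j|\le c_b\rho^2$, the factor $\rho$ cancels in the penalty:
$$p_j\le\Lambda e^{d/2}A\sqrt{(r+2)c_b}\;\varphi.$$
Insert these bounds in (8), and use $\rho\ge1$ and $q\le r$. The theorem follows with
$$M_q=\Big[d\Lambda^2+A\Lambda e^{d/2}\sqrt{(r+2)c_b}+A\mu_r\big(e^{d/2}+3^{d/r}\Lambda\big)\Big]^q.\tag{9}$$
∎

**Remark 1.** Suppose that only $L\le l^*$ is of interest. Then $\mathbf Z^d$ may be replaced in (4) by the finite set
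$$\mathcal Z=\big\{k:|k|\le c_b\big(1+2\ln(l^*/(a\varepsilon))\big)\big\}.$$
Indeed $j\in\mathcal Z$ by (1), and the sum in (7) only decreases.

One can then also return an ordinary kernel estimator, as in [9]. Let $\hat f_k=\int_{\mathcal D}K_k(t-u)X_\varepsilon(du)$, and let $\hat k\in\mathcal Z$ minimize $|\hat f_k-f^\Phi_\varepsilon(t)|$. Then
$$|\hat f_{\hat k}-\theta|\le|\hat f_j-\theta|+2|f_\varepsilon^\Phi(t)-\theta|.$$
The $\mathbf L^r$ norm of $\hat f_j-\theta$ is at most the right side of (8). So $\hat f_{\hat k}$ satisfies the bound of Theorem 1 on $\mathfrak J$, with constant $3^qM_q$.

## 7 Proof of Theorem 2

We use the classical two-point argument of Lepski [11], in the second-moment form of Brown and Low [1]. It is applied to an event, so that every $q>0$ is covered.

Since $\Psi$ is admissible, there are an estimator $\tilde f_\varepsilon$ and a constant $M>0$ such that, for all small $\varepsilon$,
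$$\mathbf E_f|\tilde f_\varepsilon(t)-f(t)|^q\le M\psi_\varepsilon(\varkappa)^q\qquad(\varkappa\in\mathfrak J,\ f\in H(\varkappa)).\tag{10}$$

**Proposition 1.** *Let $\kappa\in\mathcal I_0(\Psi/\Phi)$. There are $C,\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$, all sufficiently small $\varepsilon$ and all $\varkappa\in\mathfrak J$,*
$$\psi_\varepsilon(\varkappa)\ge\frac{\delta}{2(4M)^{1/q}}\ \varphi_\varepsilon(\kappa)\,e^{-C\delta^2\rho_\varepsilon^2(\kappa)}.\tag{11}$$

*Proof.* Write $\kappa=(\beta,L)$, and let $\varphi,\rho,h$ refer to $\kappa$. Choose a smooth function $G$ with $G(0)=1$, supported in a centred cube $Q$ such that $t+Q$ lies in the interior of $\mathcal D$. Put
$$g(u)=\delta\varphi\,G\Big(\frac{u_1-t_1}{h_1},\dots,\frac{u_d-t_d}{h_d}\Big).$$
By (3), $g$ is supported in $t+Q$, and $\varphi h_i^{-s}\le L$ for $0\le s\le\beta_i$. The derivatives and Hölder quotients in Definition 2 are therefore at most $\delta L$ times a constant depending only on $G$ and $\beta$. Thus $g\in H(\kappa)$ for $\delta\le\delta_0$, with $\delta_0$ independent of $\varepsilon$.

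By the Cameron–Martin formula and (3),
$$\mathbf E_0\Big(\frac{d\mathbf P_g}{d\mathbf P_0}\Big)^2=e^{\|g\|_2^2/\varepsilon^2}=e^{qC\delta^2\rho^2},\qquad C=\frac{a^2\|G\|_2^2}{q}.$$

Let $E=\{|\tilde f_\varepsilon(t)|\ge\delta\varphi/2\}$. Since $g(t)=\delta\varphi$ and $0\in H(\varkappa)$, Markov's inequality and (10) give
$$\mathbf P_g(E^c)\le M\Big(\frac{2\psi_\varepsilon(\kappa)}{\delta\varphi}\Big)^q,\qquad\mathbf P_0(E)\le M\Big(\frac{2\psi_\varepsilon(\varkappa)}{\delta\varphi}\Big)^q.$$
The first bound tends to $0$ because $\kappa\in\mathcal I_0(\Psi/\Phi)$. For small $\varepsilon$, the Cauchy–Schwarz inequality then yields
$$\tfrac14\le\mathbf P_g(E)^2\le\mathbf P_0(E)\,e^{qC\delta^2\rho^2}.$$
Combined with the second bound, this is (11). ∎

We now prove the theorem. Let $\kappa=(\beta,L)\in\mathcal I_0(\Psi/\Phi)$. If $\bar\beta=\bar b$, then $\rho_\varepsilon(\kappa)$ does not depend on $\varepsilon$, and (11) with $\varkappa=\kappa$ contradicts $\psi_\varepsilon(\kappa)/\varphi_\varepsilon(\kappa)\to0$. This proves $\bar\beta_0<\bar b$.

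Set $\nu(\beta,L)=2\bar\beta/(2\bar\beta+1)$, which is strictly increasing in $\bar\beta$. By (1), for each fixed $\varkappa$,
$$\rho_\varepsilon^2(\varkappa)=O(\ln(1/\varepsilon)),\qquad\varphi_\varepsilon(\varkappa)=\varepsilon^{\nu(\varkappa)+o(1)}.$$
Since $\delta$ is arbitrarily small in (11), it follows that
$$\liminf_{\varepsilon\to0}\frac{\ln\big(\psi_\varepsilon(\varkappa)/\varphi_\varepsilon(\varkappa)\big)}{\ln(1/\varepsilon)}\ge\nu(\varkappa)-\nu(\kappa)\qquad\big(\kappa\in\mathcal I_0(\Psi/\Phi),\ \varkappa\in\mathfrak J\big).\tag{12}$$

If $\varkappa$ also belongs to $\mathcal I_0(\Psi/\Phi)$, the left side is at most $0$, so $\nu(\varkappa)\le\nu(\kappa)$. Exchanging the two points shows that $\nu$ is constant on $\mathcal I_0(\Psi/\Phi)$. This is assertion 1.

Now let $\varkappa\in\mathfrak J(\gamma)$ with $\gamma>\bar\beta_0$, and let $\kappa$ be any point of $\mathcal I_0(\Psi/\Phi)$. By assertion 1, $\nu(\varkappa)>\nu(\kappa)$. Adding (12) at $\varkappa$ to (12) at $\kappa$ shows that
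$$\frac{\psi_\varepsilon(\varkappa)}{\varphi_\varepsilon(\varkappa)}\cdot\frac{\psi_\varepsilon(\kappa)}{\varphi_\varepsilon(\kappa)}\ge\varepsilon^{-(\nu(\varkappa)-\nu(\kappa))+o(1)}\longrightarrow\infty .$$
This is assertion 2. ∎

## A Proof of Lemma 1

Let $T_if(x)=\int w(v)f(x-h_iv\mathbf e_i)\,dv$. By Definition 2 and Taylor's formula, the function $y\mapsto f(x+y\mathbf e_i)$ differs from its Taylor polynomial of degree $m_i$ at $0$ by at most $L|y|^{\beta_i}$. The moment conditions remove the nonconstant terms of that polynomial. Hence
$$\|T_if-f\|_\infty\le\|w\|_1Lh_i^{\beta_i}.$$
Each $T_i$ has norm at most $\|w\|_1$ for the supremum norm, and
$$K_h*f-f=\sum_{i=1}^dT_1\cdots T_{i-1}(T_if-f).$$
The lemma follows because $\|w\|_1^i\le\|w\|_1^d=\|K\|_1$. ∎

## B Proof of Lemma 2

Put $x_i=\ln(h_i^{(0)}/h_i)$ and $j_i=\lceil x_i\rceil$. Then $h_i/e\le h_i^{(j)}\le h_i$ and $|j|\le d+\sum_i|x_i|$.

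Let $\Delta=\ln(\varphi/N_0)$. By (2) and the definition of $\rho$,
$$0\le\Delta\le\ln(N/N_0)+\ln\rho\le\rho^2-1.$$
The last identity of (3), applied at $(\beta,L)$ and at $(b,l_*)$, gives
$$\sum_ix_i=\ln\frac{V(h^{(0)})}{V(h)}=2\ln\frac{\varphi}{\rho N_0}\le2\Delta.$$
Since $\varphi\le L$, $\beta_i\le b_i$ and $L\ge l_*$, we also have
$$h_i=(\varphi/L)^{1/\beta_i}\le(\varphi/L)^{1/b_i}\le(\varphi/l_*)^{1/b_i}=h_i^{(0)}e^{\Delta/b_i}.$$
Thus $x_i\ge-\Delta/b_i$, and
$$\sum_i|x_i|=\sum_ix_i+2\sum_i(-x_i)_+\le(2+2/\bar b)\Delta .$$
Therefore $|j|\le d+(2+2/\bar b)(\rho^2-1)\le c_b\rho^2$. ∎
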